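# Universality of k,l-Substitution, up to Encoding, for Learning from Positive Data without Overgeneralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) learned k,l-substitutable context-free languages by applying one substitution rule to positive examples, and observed that the closure of a finite sample under this rule need not be context-free. We determine the power of the rule. For all k and l there are a fixed encoding of strings and a fixed finite sample with the following property. Any computable learner that never overgeneralizes is simulated by adding one string to that sample and closing it, together with the encoded data, under substitution. The closure stays inside the target language and contains all that the learner infers, with derivations of polynomial overhead. No encoding is needed for a single language. When auxiliary letters are allowed, finite samples generate exactly the recursively enumerable k,l-substitutable languages, and with derivations of polynomial size exactly those in NP. For k = l = 0 these two characterizations assume that strings carry end markers.

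## 1 Introduction

Distributional learning starts from Harris's idea [11] that strings found in a common context should be interchangeable. Clark and Eyraud [8] turned it into a polynomial-time learner for substitutable context-free languages. Yoshinaka [20] extended their result to the k,l-substitutable context-free languages (k,l-SCFLs). His algorithm k,l-SGL rests on the rule

$$\text{from } x_1vy_1uz_1,\ \ x_1vy_2uz_1,\ \ x_2vy_1uz_2 \ \text{ infer } \ x_2vy_2uz_2 ,$$

where $|v|=k$ and $|u|=l$. Later work reached further classes by changing the rule, so that it applies to tuples of strings [21], to many-sorted structures [22], or to strings typed by a finite semigroup [14].

How much can the original rule infer? For its model, k-reversibility, the closure of a finite sample is regular, and Angluin's algorithm computes it [1]. For substitution, Yoshinaka gave five strings whose closure is the non-context-free language MIX [20, Section 5]. We know of no later description of these closures.

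This paper shows that the rule is universal. Call a learner *safe* if its hypotheses never leave the target language. The learners of [1, 8, 14, 20, 21] are safe, and so is every strong-monotonic learner [13] on the languages it identifies. We prove that a finite set of positive examples, written with auxiliary letters, makes substitution simulate any given safe learner on encoded data (Theorem 2). Up to this fixed encoding, the classes learnable by substitution are exactly the safely learnable classes, where convergence is required of the hypothesized languages rather than of the grammars.

The underlying result, Theorem 1, uses no encoding. It replaces any recursively enumerable set of inference rules by a finite sample, which has exactly the intended consequences for all further data. Its strings must locally resemble a finite seed set, and must carry end markers if $k=l=0$. From it we obtain the exact generative power of finite samples (Theorem 3). We also show that these closures can be undecidable, and that consistency with a k,l-SCFL is undecidable.

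The difficulty is to keep substitution from inferring too much. Any two derived strings create a new replacement, which then applies everywhere and in both directions. We control this with ideas from Higman's embedding theorem for groups [12], in particular the amalgamated double of a free group used in its proof (see [15, Chapter IV]). We use the refinement of that theorem by Birget, Ol'shanskii, Rips and Sapir [4] as a black box. Analogues for semigroups are due to Murskii [17] and Birget [3], and relativized versions are studied by Belegradek [2]. These results do not apply directly, because substitution cancels only within strings of the language and only between matching prefixes and suffixes. The passage from groups to such languages, for all data at once, is the contribution of this paper.

## 2 Definitions

Fix nonnegative integers $k$ and $l$, and put

$$N=k+l+1,\qquad n=3(k+l+2).$$

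The empty string is $\lambda$, and all languages are $\lambda$-free. A *context* of $p$ in $L$ is a pair $\langle x,z\rangle$ with $xpz\in L$. We write $p\equiv_L p'$ if $p$ and $p'$ have the same contexts in $L$. This relation is a congruence.

**Definition 1 (Yoshinaka [20]).** A *k,l-pair* is a pair of nonempty strings $p=vyu$ and $p'=vy'u$ with $|v|=k$ and $|u|=l$. A language $L$ is *k,l-substitutable* if $p\equiv_L p'$ for every k,l-pair that has a common context in $L$.

The *substitution rule* infers $x'p'z'$ from $xpz$, $xp'z$ and $x'pz'$ whenever $(p,p')$ is a k,l-pair. A *derivation from* $K$ is a sequence of strings, each of which is in $K$ or is inferred from earlier ones. Its *size* is the sum of their lengths. The set $\mathrm{cl}(K)$ of derivable strings is the least k,l-substitutable language including $K$.

The grammar that k,l-SGL builds from a finite set $K$ generates every one-step consequence of $K$, and generates only strings of $\mathrm{cl}(K)$ [20, Lemma 1]. So $\mathrm{cl}(K)$ is what one obtains by repeatedly feeding the output of that construction back into it.

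If $k+l>0$, every nonempty string is called *admissible*. If $k=l=0$, we assume that the alphabet is divided into opening, inner and closing letters. A string is then admissible if it consists of an opening letter, any number of inner letters, and a closing letter. In both cases the set of all admissible strings is k,l-substitutable. A language is admissible if all its strings are.

A *rule* $F\leadsto w$ consists of a finite set $F$ of strings, the premises, and a string $w$. For a set $R$ of rules, $L$ is *R-closed* if $F\subseteq L$ implies $w\in L$ for each rule of $R$. We write $\mathrm{cl}_R(K)$ for the least $R$-closed k,l-substitutable language including $K$.

A *coding* of $R$ is a polynomial-time map $\rho$ from a polynomial-time decidable set of binary strings, the *codes*, onto $R$. Every recursively enumerable (r.e.) set $R$ has a coding, since accepting computations can serve as codes. If $R$ is in NP, every rule can be given a code of polynomial length.

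**Definition 2.** A *seed set* is a finite set $B$ of admissible strings of length at least $2n$. It *covers* a string $w$ if

- $|w|\ge 2n$,
- some $b\in B$, called an *anchor* of $w$, has the same first $n$ letters and the same last $n$ letters as $w$, and
- every substring of $w$ of length $n$ occurs in a member of $B$.

A *learner* is a computable map $\mathcal A$ from finite sequences $\sigma$ of strings to unrestricted grammars. We write $\mathcal L(\mathcal A(\sigma))$ for the hypothesized language, and treat $\sigma$ as a set when convenient. A *presentation* of $L$ is an infinite sequence whose set of members is $L$. The learner *identifies* $L$ if on every presentation it converges to one grammar for $L$ [10]. It *semantically identifies* $L$ if on every presentation all but finitely many of its grammars generate $L$ [7]. It is *safe on* $L$ if $\mathcal L(\mathcal A(\sigma))\subseteq L$ whenever $\sigma\subseteq L$.

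The main construction uses two results on groups.

**Fact 1 (normal form theorem [15, Section IV.2]).** Let $A$ be a subgroup of $\mathbb F$, and let $\mathbb F*_A\mathbb F$ be the product of two copies of $\mathbb F$ amalgamated along $A$. Both copies embed in it. A product of two or more elements taken alternately from the two copies, none of them in $A$, is not the identity.

**Fact 2 ([4, Theorem 1.1]).** A finitely generated group whose word problem is in NP is a subgroup of a finitely presented group with a polynomial isoperimetric function.

## 3 Some k,l-Substitutable Languages

We begin with an observation on unions.

**Lemma 1.** *Let $L=L_1\cup\dots\cup L_m$, where strings from different parts never have the same first letter and never have the same last letter. If $k=l=0$, assume also that no string of $L$ is a proper substring of another. Let $(p,p')$ be a k,l-pair with $xpz,\,xp'z\in L$. Then these two strings lie in the same part, or $p\equiv_L p'$.*

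*Proof.* If $x\ne\lambda$ or $k>0$, the two strings have the same first letter. If $z\neq\lambda$ or $l>0$, they have the same last letter. Otherwise $k=l=0$ and $p,p'\in L$, so $\langle\lambda,\lambda\rangle$ is the only context of either. □

Next we define the encoding. Given an alphabet $\Delta$, take new letters $\triangleleft,\triangleright,\#_1,\#_2,\circ$. The only opening letter is $\triangleleft$ and the only closing letter is $\triangleright$. For $y\in(\Delta\cup\{\circ\})^*$ and $w\in\Delta^*$ put

$$\mathrm{tr}(y)=\triangleleft\, y\,\#_1\,y\,\#_2\,y\,\triangleright,\qquad e(w)=\mathrm{tr}(\circ^n w\,\circ^n),$$

and let $B_\Delta=\{\mathrm{tr}(\circ^n w\,\circ^{n+1})\mid w\in\Delta^*,\ |w|\le n\}$.

**Lemma 2.** *Every set of strings of the form $\mathrm{tr}(y)$ is k,l-substitutable. The seed set $B_\Delta$ covers every $e(w)$ and contains no $e(w)$.*

*Proof.* Let $xpz=\mathrm{tr}(y)$ and $xp'z=\mathrm{tr}(y')$ with $p\ne p'$. Then $y\ne y'$, so $x$ does not contain $\#_1$ and $z$ does not contain $\#_2$. Thus $p$ contains $\#_1y\#_2$ and $p'$ contains $\#_1y'\#_2$. It follows that $\langle x,z\rangle$ is the only context of either.

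Every member of $B_\Delta$ is an anchor of $e(w)$. A substring of $e(w)$ of length $n$ either consists of one marker and letters $\circ$, or has the form $\circ^iw'\circ^j$ with $w'\in\Delta^*$ and $|w'|\le n$. In both cases it occurs in a member of $B_\Delta$. Counting the letters $\circ$ shows that $e(w)\notin B_\Delta$. □

Our last construction places three strings side by side. For $w\in\Sigma^*$ with $|w|\ge k+l+2$, write

$$w=v\,\dot w\,u\quad\text{with } |v|=k+1,\ |u|=l+1,$$

and put $\tau(w)=\langle v,u\rangle$. Let $\alpha_0,\alpha_1,\beta$ be strings of length $N$, made of $3N$ distinct new letters, and put $\alpha=\alpha_0\alpha_1$. For each triple $\theta$ of values of $\tau$, take four more new letters $d_0^\theta,\dots,d_3^\theta$. All these new letters are called *separators*, and $\Sigma_1$ is $\Sigma$ together with the separators.

The *list* of $w_1,w_2,w_3$ is

$$[w_1,w_2,w_3]=\alpha\; d_0^\theta\,\dot w_1\,d_1^\theta\,\dot w_2\,d_2^\theta\,\dot w_3\,d_3^\theta\;\beta,\qquad \theta=\langle\tau(w_1),\tau(w_2),\tau(w_3)\rangle .$$

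We call $\theta$ its *tag* and the $\dot w_i$ its *slots*. A list determines its three strings. Let $\Lambda(L)$ be the set of lists whose three strings are in $L$.

**Lemma 3.** *Let $L\subseteq\Sigma^+$ be k,l-substitutable and let $\Lambda=\Lambda(L)$. Then $\Lambda$ is k,l-substitutable. Moreover, if a k,l-pair $(p,p')$ with $p\in\Sigma^+$ has a common context in $L$ or in $\Lambda$, then $p'\in\Sigma^+$, $p\equiv_Lp'$ and $p\equiv_\Lambda p'$.*

*Proof.* For $p,p'\in\Sigma^+$, the relation $p\equiv_Lp'$ implies $p\equiv_\Lambda p'$. Indeed, an occurrence in a list lies within one slot, and replacing it does not change the tag. This deals with a common context in $L$.

Now let $xpz,xp'z\in\Lambda$. Apart from tags, all lists have the same sequence of separators. Hence so do $p$ and $p'$. If they contain all four letters $d_i$, then $\langle x,z\rangle$ is the only context of either. Otherwise $x$ or $z$ contains some $d_i$, so the two lists have the same tag $\theta$. There are three cases.

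CASE 1. $p$ contains no separator. Then $p$ and $p'$ lie in corresponding slots. They have a common context in $L$, and the first paragraph applies.

CASE 2. $p$ contains a separator but no $d_i$. Then $p$ is a substring of $\alpha$ or of $\beta$, and $p'=p$.

CASE 3. $p$ contains some $d_i^\theta$. Let $x'pz'\in\Lambda$. This list also has tag $\theta$. We check that every slot still represents a string of $L$ after $p$ is replaced by $p'$.

A slot between two separators of $p$ becomes the corresponding slot of $xp'z$, so it causes no problem. Let $p_0$ and $p_0'$ be the parts of $p$ and $p'$ before their first separators, and suppose $p_0\ne p_0'$. Since $p$ and $p'$ agree on their first $k$ letters, $p_0$ and $p_0'$ have length at least $k$ and agree on their first $k$ letters. They end a slot, for which $\theta$ specifies some $\langle v,u\rangle$. Then $(p_0u,p_0'u)$ is a k,l-pair with a common context in $L$. So $p_0u\equiv_Lp_0'u$, and this slot still represents a string of $L$.

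The parts after the last separators lie in a different slot and are treated symmetrically. Hence $x'p'z'\in\Lambda$. Exchanging $p$ and $p'$ gives $p\equiv_\Lambda p'$. □

## 4 Simulation of Inference Rules by Substitution

The main result of the paper is the following.

**Theorem 1.** *Let $B$ be a seed set over $\Sigma$. Let $R$ be an r.e. set of rules, with a coding $\rho$, all of whose strings are admissible and covered by $B$. There is a finite set $U\supseteq B$ over a larger alphabet such that*

$$\mathrm{cl}(U\cup D)\cap\Sigma^*=\mathrm{cl}_R(B\cup D)$$

*for every admissible $D\subseteq\Sigma^+$. If $\rho(\xi)$ is the rule $F\leadsto w$, then $w$ has a derivation from $U\cup F$ of size polynomial in $|\xi|$.*

If $B$ is empty, so is $R$, and we take $U=\emptyset$. Otherwise fix $b_0\in B$.

We first reduce to rules with one or two premises. Suppose that $\rho(\xi)$ is $\{w_1,\dots,w_m\}\leadsto w$. For $0\le j\le m$, let $f_{\xi,j}$ be the image under $e$ of $\xi$ followed by $j$ copies of the letter 2. Here $\Delta=\{0,1,2\}$, and all letters of the encoding are taken outside $\Sigma$. Put $B'=B\cup B_\Delta$, and let $R'$ consist of the rules

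$$\{b_0\}\leadsto f_{\xi,0},\qquad \{f_{\xi,j-1},w_j\}\leadsto f_{\xi,j}\ \ (1\le j\le m),\qquad \{f_{\xi,m}\}\leadsto w$$

for all codes $\xi$. Their strings are covered by $B'$, and they can be given codes of length polynomial in $|\xi|$.

Let $L=\mathrm{cl}_R(B\cup D)$, which is admissible. The language

$$L\cup B_\Delta\cup\{f_{\xi,j}\mid \text{the first $j$ premises of $\rho(\xi)$ are in } L\}$$

is $R'$-closed. It is k,l-substitutable by Lemmas 1 and 2, since $L$ and the remainder use disjoint alphabets. Thus $\mathrm{cl}_{R'}(B'\cup D)\cap\Sigma^*\subseteq L$. The reverse inclusion holds because $\rho(\xi)$ is a composition of $m+2$ rules of $R'$. So the theorem for $B'$ and $R'$ implies the theorem for $B$ and $R$, including the size bound.

From now on every rule has the form $\{w_1,w_2\}\leadsto w_3$, possibly with $w_1=w_2$.

### 4.1 A Group That Stores the Rules

Substitution is symmetric and rules are not, so we first express each rule as an equivalence. Let $\rho(\xi)$ be $\{w_1,w_2\}\leadsto w_3$, and let $b_3$ be the first anchor of $w_3$ in a fixed ordering of $B$. Define $y_\xi^1$ and $y_\xi^2$ by

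$$[w_1,w_2,b_3]=\alpha\,y_\xi^1,\qquad [w_1,w_2,w_3]=\alpha\,y_\xi^2 .$$

If $L\supseteq B$ is $R$-closed, each of these lists is in $\Lambda(L)$ exactly when $w_1,w_2\in L$. The only possible context of $y_\xi^1$ or $y_\xi^2$ is $\langle\alpha,\lambda\rangle$. Therefore

$$y_\xi^1\equiv_{\Lambda(L)}y_\xi^2\quad\text{for every $R$-closed } L\supseteq B. \tag{1}$$

Let $\Pi_0=\{0,1,\natural\}\cup(\Sigma_1\times\{1,2\})$. For $y\in\Sigma_1^*$, let $(y,i)$ be the result of replacing each letter $a$ by $(a,i)$. For each code $\xi$ put

$$P_\xi=\xi\;\natural\;(y_\xi^1,1)\,(y_\xi^2,2)\;\natural\;\xi .$$

Let $\mathbb F$ be the free group on $\Pi_0$, let $A$ be the subgroup generated by all $P_\xi$, and let $H=\mathbb F*_A\mathbb F$.

We regard the two copies of $\mathbb F$ as two *colours* and write $P^{(j)}$ for a word $P$ in colour $j$. The finite set $\Pi$ of coloured letters generates $H$. Define a homomorphism $\varphi:\Pi^*\to\Sigma_1^*$ that sends $(a,j)^{(j)}$ to $a$ and erases all other letters. Then $\varphi(P_\xi^{(j)})=y_\xi^j$.

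**Lemma 4.** *(a) The word problem of $H$ is decidable in polynomial time.*

*(b) If $Q,Q'\in\Pi^*$ are equal in $H$, then $Q$ can be turned into $Q'$ by replacements of substrings $P_\xi^{(1)}\leftrightarrow P_\xi^{(2)}$.*

*Proof.* We describe $A$ by a labelled graph, following Stallings [19]. Take two infinite binary trees that share only their root $o$. In the first, edges point away from the root, and $o_\xi$ is the vertex reached from $o$ by reading $\xi$. In the second, edges point toward the root, and $o^\xi$ is the vertex from which reading $\xi$ leads to $o$. For each code $\xi$, add a new path from $o_\xi$ to $o^\xi$ labelled $\natural(y_\xi^1,1)(y_\xi^2,2)\natural$.

If backward edges are read as inverse letters, the closed walks at $o$ represent exactly the elements of $A$. Every vertex has at most one outgoing and at most one incoming edge with a given label. So a freely reduced word represents an element of $A$ if and only if it labels a closed walk at $o$. A walk of length $m$ from $o$ meets only codes of length at most $m$, so this can be tested in polynomial time. Also, a word without inverse letters that represents an element of $A$ is a concatenation of words $P_\xi$.

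(a) Split the given word into maximal blocks of one colour. As long as there are at least two blocks and one of them represents an element of $A$, recolour that block. This preserves the element of $H$ and lowers the number of blocks. By Fact 1, the word is trivial if and only if at most one block remains and that block is freely trivial.

(b) Forgetting colours is a homomorphism $H\to\mathbb F$, so $Q$ and $Q'$ are colourings of the same word. We use induction on its length, the empty word being trivial.

Apply the procedure of (a) to $Q$ and to $Q'$. If one of the results is a single block in $A$, give it the colour of the first letter of the other. Each of these recolourings is a sequence of the permitted replacements.

If the two words now begin with the same letter, cancel it and use the induction hypothesis. Otherwise their first blocks have different colours and none of their blocks is in $A$. Then $Q^{-1}Q'\ne1$ by Fact 1, a contradiction. □

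By Fact 2, $H$ is a subgroup of a finitely presented group $G$ with a polynomial isoperimetric function. This property does not depend on the finite presentation. We choose one whose generating set $\Theta$ includes $\Pi$ and is closed under formal inverses, and whose relators are closed under inversion and include all $gg^{-1}$.

A word of length $m$ that is trivial in $G$ is freely equal to a product of polynomially many conjugates of relators. By van Kampen's lemma [15], the conjugating words can be taken of polynomial length. So the word can be obtained from $\lambda$ by polynomially many insertions and deletions of relators.

### 4.2 Construction of the Sample

The auxiliary letters will be the edges of two finite directed graphs $\mathcal G$ and $\mathcal G'$, so that paths are strings. Each edge has a *text* in $\Sigma_1^*$ and a *value* in $G$. The text $\mathrm{txt}(p)$ and the value of a path $p$ are the products of those of its edges.

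For $\omega\in\Sigma_1^N$ and $y\in\Sigma_1^*$, let $\omega\cdot y$ be the last $N$ letters of $\omega y$. In the table, $\omega$ ranges over $\Sigma_1^N$ and $a$ over $\Sigma_1$. The letter $g$ ranges over $\Theta$, except that $\bar g_\omega$ exists only for $g\in\Pi$. Each of $\delta,\varepsilon,\zeta$ is a chain of $N$ new edges through new vertices.

| Graph | Edge | From | To | Text | Value |
|---|---|---|---|---|---|
| $\mathcal G$ | $a$ | $I$ | $I$ | $a$ | $1$ |
| $\mathcal G$ | $t_\omega$ | $I$ | $Y_\omega$ | $\omega$ | $1$ |
| $\mathcal G$ | $a_\omega$ | $Y_\omega$ | $Y_{\omega\cdot a}$ | $a$ | $1$ |
| $\mathcal G$ | $g_\omega$ | $Y_\omega$ | $Y_\omega$ | $\lambda$ | $g$ |
| $\mathcal G$ | $s_\omega$ | $Y_\omega$ | $Z_\omega$ | $\lambda$ | $1$ |
| both | $\bar g_\omega$ | $Z_\omega$ | $Z_{\omega\cdot\varphi(g)}$ | $\varphi(g)$ | $g$ |
| $\mathcal G$ | $\delta$ | $Z_\beta$ | $X$ | $\lambda$ | $1$ |
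| $\mathcal G$ | $\hat g$ | $X$ | $X$ | $\lambda$ | $g$ |
| $\mathcal G$ | $\diamond$ | $X$ | $E$ | $\lambda$ | $1$ |
| $\mathcal G'$ | $\varepsilon$ | $I'$ | $Z_{\alpha_1}$ | $\lambda$ | $1$ |
| $\mathcal G'$ | $r_\omega$ | $Z_\omega$ | $X'$ | $\lambda$ | $1$ |
| $\mathcal G'$ | $\tilde g$ | $X'$ | $X'$ | $\lambda$ | $g$ |
| $\mathcal G'$ | $\zeta$ | $X'$ | $E'$ | $\lambda$ | $1$ |

The loops at $I$ are the letters of $\Sigma_1$ themselves. All other edges are distinct new letters. We call the edges $\bar g_\omega$ *shared*. Define

$$M(L)=\{\text{paths of $\mathcal G$ from $I$ to $E$ with value 1 and text in }\Lambda(L)\},$$

$$M'=\{\text{paths of $\mathcal G'$ from $I'$ to $E'$ with value 1}\}.$$

For a path $p$ of $\mathcal G$, put $\gamma(p)=\omega$ if $p$ starts at $Y_\omega$ or $Z_\omega$, and $\gamma(p)=\lambda$ if $p$ starts at $I$. Two properties of such paths follow from the table by induction on length.

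- If $p$ ends at $Y_{\omega'}$ or $Z_{\omega'}$, then $\gamma(p)\,\mathrm{txt}(p)$ ends with $\omega'$. If $p$ ends beyond these vertices, then $\gamma(p)\,\mathrm{txt}(p)$ ends with $\beta$.
- If $xp$ is a path from $I$, then $\mathrm{txt}(x)$ ends with $\gamma(p)$.

The following pairs of paths are called *moves*. Here $a,c\in\Sigma_1$, $\mu\in\Sigma_1^{N-1}$, and $\eta$ is a relator of $G$. Subscripts and accents on $\eta$ apply to each letter, and $\varphi(g)_\omega$ is empty if $\varphi(g)$ is.

- (M1) $a\,t_{\mu c}\ \leftrightarrow\ t_{a\mu}\,c_{a\mu}$
- (M2) $g_\omega\,a_\omega\ \leftrightarrow\ a_\omega\,g_{\omega\cdot a}$, for $g\in\Theta$
- (M3) $\lambda\ \leftrightarrow\ \eta_\omega$, at the vertex $Y_\omega$
- (M4) $g_\omega\,\varphi(g)_\omega\,s_{\omega\cdot\varphi(g)}\ \leftrightarrow\ s_\omega\,\bar g_\omega$, for $g\in\Pi$
- (M5) $r_\omega\,\tilde g\ \leftrightarrow\ \bar g_\omega\,r_{\omega\cdot\varphi(g)}$, for $g\in\Pi$
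- (M6) $\lambda\ \leftrightarrow\ \tilde\eta$, at the vertex $X'$

The two sides of a move have the same endpoints and the same value. In the moves (M1)–(M4) of $\mathcal G$ they also have the same text.

A *padded move* is obtained by extending both sides, within the graph of the move, by the same $k+1$ edges on the left and the same $l+1$ edges on the right. There are finitely many padded moves, and each is a k,l-pair.

For a list $[w_1,w_2,w_3]=x\beta$, put $W(w_1,w_2,w_3)=x\,t_\beta\,s_\beta\,\delta\,\diamond$. This is a path from $I$ to $E$ with value 1 whose text is the list.

**Definition 3.** The finite set $U$ consists of

1. the strings of $B$,
2. the strings $W(b_1,b_2,b_3)$ for $b_1,b_2,b_3\in B$,
3. the string $\varepsilon\,r_{\alpha_1}\zeta$, and
4. for each padded move $(h,h')$ that has a common context in $M(B)\cup M'$, the strings $xhz$ and $xh'z$ for one such context $\langle x,z\rangle$.

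### 4.3 Proof That the Closure Is Not Too Large

Rather than analyse derivations, we exhibit a k,l-substitutable language that contains all of them.

**Lemma 5.** *Let $L\subseteq\Sigma^+$ be admissible, k,l-substitutable and $R$-closed, with $B\subseteq L$. Then $L\cup M(L)\cup M'$ is k,l-substitutable.*

*Proof.* Write $\Lambda=\Lambda(L)$ and $M=M(L)$. We first check the assumptions of Lemma 1. A string of $M$ begins with the first letter of $\alpha$ or with some $t_\omega$, and it ends with $\diamond$. So the three parts have different first letters and different last letters.

Suppose that $k=l=0$. A string of $L$ contains an opening letter, and these occur neither in slots nor in $M'$. A string of $M$ can occur within a string of the union only as a suffix of a string of $M$, preceded by loops at $I$. There are no such loops, because no list is a proper suffix of another. Within $L$ and within $M'$, the first and last letters exclude proper substrings, and the letters of $\varepsilon$ occur only in $M'$. Hence no string of the union is a proper substring of another.

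By Lemma 1 it suffices to consider a k,l-pair $(p,p')$ with $xpz$ and $xp'z$ in the same part. If that part is $M$ or $M'$, then $p$ and $p'$ are paths with the same endpoints. They also have the same value, since $G$ is a group.

CASE 1. One of the two strings, say $p$, is in $\Sigma^+$. The part is $L$ or $M$. In the latter case $p'$ also leads from $I$ to $I$, so both strings equal their texts and have a common context in $\Lambda$. In either case Lemma 3 gives $p'\in\Sigma^+$, $p\equiv_Lp'$ and $p\equiv_\Lambda p'$. The last relation implies $p\equiv_Mp'$. Neither string occurs in $M'$.

CASE 2. One of the two strings consists of shared edges. Then so does the other, because a path that leaves the vertices $Z_\omega$ never returns to them. Equality of endpoints and values gives $p\equiv_{M'}p'$.

The words over $\Pi$ spelled by $p$ and $p'$ are equal in $G$, and therefore in $H$. Their images under $\varphi$ are the texts of $p$ and $p'$. By Lemma 4(b) and (1), we have $\mathrm{txt}(p)\equiv_\Lambda\mathrm{txt}(p')$. Hence $p\equiv_Mp'$. Neither string occurs in $L$.

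CASE 3. Neither of the above holds. Then the part is $M$ or $M'$, and $p$ and $p'$ have no contexts in the other two parts. For $M'$, equality of endpoints and values is enough.

For $M$ we must also show that replacing one string by the other keeps the text in $\Lambda$. If they start beyond the vertices $Z_\omega$, both texts are empty. Otherwise put

$$q=\gamma(p)\,\mathrm{txt}(p),\qquad q'=\gamma(p)\,\mathrm{txt}(p').$$

We claim that $(q,q')$ is a k,l-pair. If $p$ ends at $I$, this pair is $(p,p')$. If not, $q$ and $q'$ have length at least $N>k+l$ and end with the same $N$ letters. They also begin with the same $k$ letters. This is clear when $\gamma(p)\ne\lambda$. When $p$ starts at $I$, the first $k$ edges, which are common to $p$ and $p'$, are either all loops at $I$ or include some $t_\omega$. Either way their text has length at least $k$. This proves the claim.

Since $\mathrm{txt}(x)$ ends with $\gamma(p)$, the strings $q$ and $q'$ have a common context in $\Lambda$. By Lemma 3, $q\equiv_\Lambda q'$. For any path $x'pz'$ from $I$ to $E$, the text of $x'$ also ends with $\gamma(p)$. So $\mathrm{txt}(x'pz')\in\Lambda$ if and only if $\mathrm{txt}(x'p'z')\in\Lambda$. Hence $p\equiv_Mp'$. □

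Apply the lemma to $L=\mathrm{cl}_R(B\cup D)$. Since $M(B)\subseteq M(L)$, the set $U\cup D$ is included in $L\cup M(L)\cup M'$, and therefore so is its closure. No string of $M(L)\cup M'$ is in $\Sigma^*$. Thus

$$\mathrm{cl}(U\cup D)\cap\Sigma^*\subseteq\mathrm{cl}_R(B\cup D). \tag{2}$$

### 4.4 Proof That the Closure Is Large Enough

Call a path of $\mathcal G$ from $I$ to $E$ *good* if it begins with the loops $\alpha_0$ and its text is a list of three strings covered by $B$. The covering assumption ensures that $U$ exhibits every move needed on good paths.

**Lemma 6.** *Suppose that $W'$ results from $W$ by one move, and that both are in $M'$ or both are good. Then $W'$ is inferred from $W$ and two strings of $U$ by one use of the substitution rule.*

*Proof.* The move takes place between $\varepsilon$ and $\zeta$, or between $\alpha_0$ and $\delta$. Each of these has $N$ edges, so the move extends inside $W$ and $W'$ to a padded move $(h,h')$. By Definition 3, it suffices to find a common context of $h$ and $h'$ in $M(B)\cup M'$.

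If $W,W'\in M'$, they supply one. Let them be good. As $h$ and $h'$ have the same endpoints, value and text, it suffices to find a context of $h$ in $M(B)$.

The path $h$ starts at $I$ or at some $Y_\omega$. It ends at some $Y_{\omega'}$, at some $Z_{\omega'}$, or on $\delta$. The string $q=\gamma(h)\,\mathrm{txt}(h)$ is a substring of $\mathrm{txt}(W)=[w_1,w_2,w_3]$. Either $\gamma(h)$ or an edge $t_\omega$ contributes $N$ letters to $q$. Apart from that, the padding contributes at most $k+l+2$ letters and the move at most one. Hence

$$|q|\le N+k+l+3=n-(k+l+2).$$

Suppose that $q$ contains no separator. Together with the $k+1$ letters before it and the $l+1$ letters after it in $w_i$, it forms a substring of some $w_i$ of length at most $n$. This substring occurs in some $b\in B$, so $q$ occurs in $\dot b$.

Suppose that $q$ contains a separator, and let $b_i$ be an anchor of $w_i$. Then $q$ occurs in $[b_1,b_2,b_3]$. Indeed, the two lists have the same tag, their slots are longer than $q$, and corresponding slots agree on their first and last $|q|$ letters.

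In both cases $x_0qz_0\in\Lambda(B)$ for some $x_0$ and $z_0$. Precede $h$ by $x_0$ if it starts at $I$, and by $x_0t_\omega$ if it starts at $Y_\omega$. Continue as follows.

- If $h$ ends at $Y_{\omega'}$ or $Z_{\omega'}$, follow $s_{\omega'}$ if necessary, and then shared edges with text $z_0$. This leads to $Z_\beta$. Then follow $\delta$.
- If $h$ has already entered $\delta$, then $q$ ends with $\beta$, so $z_0=\lambda$. Follow the rest of $\delta$.

Finally add loops at $X$ that make the total value 1, and then $\diamond$. The resulting path is in $M(B)$. □

**Lemma 7.** *If $\rho(\xi)$ is $\{w_1,w_2\}\leadsto w_3$, then $w_3$ has a derivation from $U\cup\{w_1,w_2\}$ of size polynomial in $|\xi|$.*

*Proof.* Let $b_i$ be an anchor of $w_i$, with $b_3$ chosen as in Section 4.1. Then $\tau(b_i)=\tau(w_i)$, and $(\dot b_i,\dot w_i)$ is a k,l-pair. Put

$$W_1=W(w_1,w_2,b_3),\qquad W_2=W(w_1,w_2,w_3).$$

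STEP 1. For $i=1,2$, the strings $b_i$ and $w_i$ display $\dot b_i$ and $\dot w_i$ in a common context. Two substitutions in $W(b_1,b_2,b_3)\in U$ give $W_1$.

STEP 2. Let $V$ consist of $N$ copies of the letter $0^{(1)}\in\Pi$, and put $Q_j=VP_\xi^{(j)}V$ for $j=1,2$. Then $Q_1=Q_2$ in $G$, and $\varphi(Q_j)=y_\xi^j$. Let $\bar Q_j$ be the path of shared edges that starts at $Z_{\alpha_1}$ and spells $Q_j$. Both paths end at $Z_\beta$. They have the same first $N$ and last $N$ edges, so they form a k,l-pair.

Let $T\in\Theta^*$ be the formal inverse of $Q_1$. Starting from $\varepsilon\,r_{\alpha_1}\zeta\in U$, moves (M6) insert loops spelling the trivial word $Q_jT$. Moves (M5) then give

$$\varepsilon\,\bar Q_j\,r_\beta\,\tilde T\,\zeta\qquad(j=1,2).$$

By Lemma 6 both strings are derivable from $U$. They display $\bar Q_1$ and $\bar Q_2$ in a common context.

STEP 3. For $j=1,2$ we connect $W_j$ by moves to

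$$W_j'=\alpha_0\;t_{\alpha_1}\,T_{\alpha_1}\,s_{\alpha_1}\,\bar Q_j\;\delta\,\diamond ,$$

where $T_{\alpha_1}$ spells $T$ by loops at $Y_{\alpha_1}$.

The text of $W_j$ is $\alpha_0\alpha_1y_\xi^j$. Moves (M1) carry $t$ to the left until the path consists of $\alpha_0t_{\alpha_1}$, edges $a_\omega$ spelling $y_\xi^j$, and $s_\beta\delta\diamond$. Moves (M3) insert loops spelling the trivial word $TQ_j$ just after $t_{\alpha_1}$. Since $\varphi(Q_j)=y_\xi^j$, moves (M2) can interleave the edges so that each letter $g$ of $Q_j$ is directly followed by the edge for $\varphi(g)$, if there is one. Moves (M4) then carry $s$ to the left and produce $W_j'$.

All paths along the way are good, and moves are reversible. By Lemma 6 we derive $W_1'$ from $W_1$. One substitution using Step 2 gives $W_2'$. By Lemma 6 again we derive $W_2$.

STEP 4. The strings $W_1$ and $W_2$ display $\dot b_3$ and $\dot w_3$ in a common context. One substitution in $b_3\in U$ gives $w_3$.

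The words $Q_j$ have length polynomial in $|\xi|$. By the choice of $G$, polynomially many moves (M3) and (M6) suffice. The number of other moves is $O(|Q_1|^2)$. Each move changes the length by at most a constant, so the derivation has polynomial size. □

By Lemma 7, $\mathrm{cl}(U\cup D)\cap\Sigma^*$ is $R$-closed. It is also k,l-substitutable and includes $B\cup D$. So it includes $\mathrm{cl}_R(B\cup D)$. Together with (2), this completes the proof of Theorem 1.

## 5 Consequences for Learning from Positive Data

### 5.1 Simulation of Safe Learners

A finite set $K$ defines a learner $\mathcal S_K$ over $\Delta$ that does nothing but substitution. Its hypothesis on $\sigma$ is a grammar for the r.e. language

$$S_K(\sigma)=\{\,w\in\Delta^+\mid e(w)\in\mathrm{cl}(K\cup e(\sigma))\,\}.$$

The next theorem holds for all $k,l\ge0$.

**Theorem 2.** *For every alphabet $\Delta$ there is a finite set $U_\Delta$ with the following property. For every learner $\mathcal A$ over $\Delta$ there is a string $c$ such that $K=U_\Delta\cup\{c\}$ satisfies*

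$$\mathcal L(\mathcal A(\sigma))\subseteq S_K(\sigma)\subseteq L$$

*whenever $\mathcal A$ is safe on $L$ and $\sigma\subseteq L$. If the relation $w\in\mathcal L(\mathcal A(\sigma))$ is in NP, then $c$ can be chosen so that, whenever it holds, $e(w)$ has a derivation from $K\cup e(\sigma)$ of size polynomial in the total length of $\sigma$ and $w$.*

*Proof.* Let $\mathcal M_1,\mathcal M_2,\dots$ be a standard enumeration of the nondeterministic Turing machines with inputs $\langle\sigma,w\rangle$ over $\Delta$. Add a new letter $\flat$ to $\Delta$, and put $c_i=e(\flat^i)$ and $B=B_{\Delta\cup\{\flat\}}$. Let $R$ consist of the rules

$$\{c_i\}\cup e(\sigma)\leadsto e(w)\qquad\text{such that $\mathcal M_i$ accepts }\langle\sigma,w\rangle .$$

A code consists of $i$ in unary, the input, and an accepting computation. By Lemma 2, Theorem 1 applies. Let $U_\Delta$ be the set it provides.

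Given $\mathcal A$, choose $\mathcal M_i$ accepting exactly the pairs with $w\in\mathcal L(\mathcal A(\sigma))$, in polynomial time if possible, and let $c=c_i$. The first inclusion and the size bound follow from Theorem 1.

For the second inclusion, consider $B\cup\{c_i\}\cup e(L)$. It is k,l-substitutable by Lemma 2. It is $R$-closed because $\mathcal A$ is safe on $L$ and no other $c_j$ belongs to it. By Theorem 1 it contains every string $e(w)$ of $\mathrm{cl}(K\cup e(\sigma))$. For $w\in\Delta^+$ this forces $w\in L$. □

In particular, $\mathcal S_K$ is correct on every sample from $L$ on which $\mathcal A$ is correct. Any characteristic set for $\mathcal A$ therefore serves for $\mathcal S_K$.

**Corollary 1.** *A class of nonempty languages over $\Delta$ is semantically identified by a learner that is safe on its members if and only if it is semantically identified by $\mathcal S_K$ for some finite $K$.*

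*Proof.* One direction is Theorem 2. Conversely, suppose that $\mathcal S_K$ semantically identifies $L$. Any $\sigma\subseteq L$ begins a presentation of $L$. Along it the hypotheses only grow and eventually equal $L$. So $S_K(\sigma)\subseteq L$, and $\mathcal S_K$ is safe on $L$. □

Some encoding is unavoidable here, since a closure restricted to $\Delta^*$ is always k,l-substitutable.

### 5.2 Generative Power of Finite Samples

For a single language, substitutability and enumerability are the only obstacles.

**Theorem 3.** *Let $L\subseteq\Sigma^+$ be admissible, which is no restriction if $k+l>0$.*

*(a) $L=\mathrm{cl}(K)\cap\Sigma^*$ for some finite $K$ over a possibly larger alphabet if and only if $L$ is k,l-substitutable and r.e.*

*(b) Such a $K$ exists with derivations of size polynomial in $|w|$ for all $w\in L$ if and only if $L$ is k,l-substitutable and in NP.*

*Proof.* The conditions are necessary, because k,l-substitutability is preserved by intersection and a derivation can be checked in polynomial time.

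Conversely, there are only finitely many strings of length $n$. So some seed set $B\subseteq L$ covers all strings of $L$ of length at least $2n$. Let $R$ consist of the rules $\emptyset\leadsto w$ for these strings, and let $D$ be the finite set of shorter strings of $L$. Then $\mathrm{cl}_R(B\cup D)=L$. Take $K=U\cup D$ with $U$ from Theorem 1. If $L$ is in NP, use codes of polynomial length. □

**Corollary 2.** *For all $k,l\ge0$ there are an alphabet $\Gamma$ and a finite $K\subseteq\Gamma^+$ such that $\mathrm{cl}(K)$ is r.e.-complete. No learner identifies all closures of nonempty finite subsets of $\Gamma^+$, although the learner $\sigma\mapsto\mathrm{cl}(\sigma)$ semantically identifies all of them.*

*Proof.* For the first claim, apply Theorem 3 to $e(C)$, where $C$ is r.e.-complete. Semantic identification is clear, since a presentation of $\mathrm{cl}(K')$ eventually contains $K'$.

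Suppose that $\mathcal A$ identifies all these languages, and let $L=\mathrm{cl}(K)$. By the locking lemma [5], there is a sequence $\sigma\subseteq L$ such that $\mathcal A(\sigma)$ generates $L$ and $\mathcal A(\sigma\sigma')=\mathcal A(\sigma)$ for all $\sigma'\subseteq L$. Then a nonempty string $w$ is outside $L$ if and only if $\mathcal A(\sigma\sigma')\ne\mathcal A(\sigma)$ for some $\sigma'\subseteq\mathrm{cl}(K\cup\{w\})$. This makes the complement of $L$ r.e., a contradiction. □

### 5.3 Consistency with a Context-Free Target

One might hope to avoid undecidability by asking only what all context-free targets have in common. A separate and shorter argument shows that this fails too.

**Proposition 1.** *For all $k,l\ge0$ there is a finite set $K$ for which it is undecidable, given $w$, whether some k,l-SCFL includes $K$ and omits $w$.*

*Proof.* There is a finitely presented group $G_0$ in which it is undecidable whether a given word is nontrivial in some finite quotient. This is due to Slobodskoi [18]; see [6, Theorem 2.1]. Choose a presentation whose generating set $\Theta_0$ and relators are closed under inverses, with all $gg^{-1}$ among the relators.

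For a normal subgroup $J$, the set $L_J$ of nonempty words that represent elements of $J$ is k,l-substitutable. Put $V=(gg^{-1})^N$ for some generator $g$. Let $K\subseteq L_{\{1\}}$ consist of $VV$ and, for every relator $\eta$ and all $v,u\in\Theta_0^N$, the words $vu(vu)^{-1}$ and $v\eta u(vu)^{-1}$.

If $x$ is nontrivial in a finite quotient $G_0/J$, then $L_J$ is regular, includes $K$ and omits $VxV$.

Conversely, let $L\supseteq K$ be a k,l-SCFL, and put $T=\{x\in\Theta_0^*\mid VxV\in L\}$. This set is context-free, contains $\lambda$, and is closed under insertion and deletion of relators. So it is the full preimage of a subset $J\ni1$ of $G_0$. For $x\in T$ we have $VxV\equiv_LVV$. Hence, for $h\in J$ and $h_1,h_2\in G_0$,

$$h_1hh_2\in J\iff h_1h_2\in J .$$

Thus $J$ is a normal subgroup, and $G_0/J$ has a context-free word problem. Such a group is virtually free [16, 9], and therefore residually finite. So if $L$ omits $VxV$, then $x$ is nontrivial in a finite quotient of $G_0$. □

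## 6 Discussion

The analogy between k-reversibility and k,l-substitutability holds for the learning algorithms of [1] and [20], but it fails for the closures of finite samples. The former are regular, while the latter yield every r.e. k,l-substitutable language once auxiliary letters are discarded (with end markers if $k=l=0$). MIX is thus a mild instance of what substitution can produce. The tractability of k,l-SGL comes from using only substrings and contexts that occur in the sample, and from applying them in a context-free manner.

Theorem 2 concerns what can be inferred and how long the derivations are. It gives no efficient way of finding a derivation. Corollary 2 shows that in general none exists, and that semantic convergence cannot be replaced by convergence of grammars for the class of all closures of finite samples.

Two restrictions remain. We do not know whether Theorem 3 holds for $k=l=0$ without end markers. In that case an auxiliary string can replace any substring that is itself in the language, and Lemma 1 no longer separates the parts. We also do not know how far the covering assumption of Theorem 1 can be weakened. It is used to make every needed replacement visible in a finite sample that is fixed before the data arrive.
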